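# How rare is complexity of complexity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The a priori probability of the strings $x$ with $K(K(x)|x)\geqslant k$ is shown to be $2^{-k-bb(k)+O(\log bb(k))}$, where $bb$ is the inverse Busy Beaver function. The minimal $m$-sophistication and the minimal Halting information of such strings are determined with the same precision. It follows that $K(K(x)|x)$ is not a sumtest for the universal semimeasure, and that a logarithmic term is unavoidable in the known bound of $K(K(x)|x)$ by the Halting information $I(x:H)$. The term disappears if the outer complexity is plain: $C(K(x)|x)\leqslant I(x:H)+O(1)$ for all $x$.

## Introduction

The complexity of complexity of a string $x$,
$$\kappa(x)=K(K(x)|x),$$
is the amount of advice needed to find the prefix complexity of $x$ from $x$. Gács [6] proved that it is unbounded, and its maximum on strings of length $n$ is $\log n+O(1)$ [3], see also [4]. This paper asks how probable its large values are under a universal semimeasure $m$. The question appears in three forms.

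- The equation $K(x,y)=K(x)+K(y|x)$ has an error whose maximum over $y$ is $\kappa(x)+O(1)$. How often is this error large? Bauwens [2] bounds $\kappa$ by $m$-sophistication, and his Lemmas 8 and 9 give $m\{x:\kappa(x)\geqslant k\}=O(2^{-k+2\log k})$. His Corollary 4 is printed with the stronger bound $O(2^{-k-2\log k})$. The existence results [3,4,6] say little in the other direction, since each single string with $\kappa(x)\geqslant k$ has doubly exponentially small probability.
- Strings with large $\kappa$ carry information about the Halting sequence $H$. Gács [7, Theorem 3.3.1] shows that $I(x:H)\geqslant\kappa(x)-2.4\log\kappa(x)-O(1)$. Removing the logarithm amounts to showing that $\kappa$ is a sumtest for $m$ within a constant.
- One can guess $K(x)$ by independent runs of a probabilistic algorithm, or by running a deterministic algorithm with advice $0,1,2,\dots$ Within constant factors, the number of runs needed for one of them to be correct is $2^{K(K(x)|x)}$ in the first case and $2^{C(K(x)|x)}$ in the second. Are these numbers finite on average over $x$?

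*Overview and results.* Let $b(k)$ be the number of bits of precision that the Halting probability has reached at time $k$. This function equals $bb(k)$ within $O(\log bb(k))$, and it grows slower than every computable nondecreasing unbounded function. The main result, Theorem 1, states that for all $k$ and within constant factors
$$2^{-k-b(k)}\;\leqslant\; m\{x:\kappa(x)\geqslant k\}\;\leqslant\; 2^{-k-b(k)}\,(b(k)+2)^2 .$$
So the bound that follows from [2] can be improved to $o(2^{-k})$. It cannot be improved to $2^{-k-h(k)}$ for any computable nondecreasing unbounded $h$, not even for infinitely many $k$. In particular the printed form of [2, Corollary 4], presumably a sign misprint, does not hold.

Theorem 2 gives the least $m$-sophistication and the least Halting information of a string with $\kappa(x)\geqslant k$, both within $O(\log b(k))$. Theorem 3 shows that $C(K(x)|x)$ is a sumtest within a constant. For computable nondecreasing $g$, Corollaries 1 and 2 then give two exact criteria:
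$$\begin{aligned}
g(K(K(x)|x))\leqslant I(x:H)+O(1)\text{ for all }x&\iff \textstyle\sum_k2^{g(k)-k}<\infty,\\
g(C(K(x)|x))\leqslant I(x:H)+O(1)\text{ for all }x&\iff g(k)\leqslant k+O(1).
\end{aligned}$$
In the third question, the average is therefore infinite for probabilistic guessing and finite for deterministic guessing.

The lower bound starts from the game of Kalinina and of Bauwens and Shen [3], where the complexity of a string is lowered whenever its current value gets a short description. Here this is done for large sets, with returns to earlier sets, so that one construction works for all $k$ up to a given bound. Small equal weights that serve many scales at once also occur in Andreev's proof [1] of a theorem of Gács on Busy Beaver functions. The factor $2^{-b(k)}$ occurs in Vovk's estimates [9] for nonstochastic objects. The proof of Theorem 3 uses a nested version of the soft maximum known from prediction with expert advice [5].

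*Definitions and notation.* The notation mostly follows [2], and [7,8] provide the background. Binary strings are identified with the natural numbers $\omega$, the length of $x$ is $l(x)$, and logarithms are binary. The relations $\leqslant^+,=^+$ hold within an additive constant, and $\leqslant^*,=^*$ within a positive constant factor. Constants may depend on the machines, on $m$ and its enumeration, and on objects that a statement fixes in advance.

A semimeasure is a nonnegative function on $\omega$ with sum at most $1$. Fix a universal lower semicomputable semimeasure $m$ with a computable nondecreasing enumeration $m_t\geqslant 0$. For a set $A$, write $m(A)=\sum_{x\in A}m(x)$.

Fix an optimal prefix-free machine $\Phi$, with prefix complexity $K$. Let $K_t(x)$ be the length of a shortest program that prints $x$ in less than $t$ steps, or $\infty$ if there is none. As usual, the program and the output of such a computation are shorter than $t$. Plain complexity is denoted by $C$, prefix complexity with oracle $H$ by $K^H$, and
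$$I(x:H)=K(x)-K^H(x).$$

*Kolmogorov complexity and sumtests.* The coding theorem gives $m(x)=^*2^{-K(x)}$. More generally, a nonnegative lower semicomputable function with bounded sum is $\leqslant^*2^{-K(x)}$, and the same holds with a condition or an oracle. Also $K(n)\leqslant^+2\log(n+2)$.

An integer-valued function $d$ is a *sumtest within a constant* if $\sum_x m(x)2^{d(x)}<\infty$. For $H$-computable $d$, the coding theorem relative to $H$, applied to $2^{d(x)-K(x)}$, gives
$$\sum_x m(x)2^{d(x)}<\infty\iff d(x)\leqslant^+I(x:H). \tag{1}$$

## 1 Halting probability and an inverse Busy Beaver variant

The Halting probability and its convergence times are taken from [2].

**Definition 1.** *Let $\Omega_t=\sum_{x<t}m_t(x)$ and $\Omega=\lim_t\Omega_t$. Let*
$$\tau(t)=\Omega-\Omega_t,\qquad t_k=\min\{t:\tau(t)\leqslant2^{-k}\},\qquad b(t)=\lfloor-\log\tau(t)\rfloor .$$

Note that $0<\tau(t)\leqslant1$. The function $b$ is nondecreasing, unbounded and $H$-computable. The inverse Busy Beaver function is $bb(t)=\min\{K(s):s\geqslant t\}$. The following facts are known, see [1,2,9].

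**Lemma 1.**

1. $2^{-b(t)}=^*\tau(t)=^*\sum_{s\geqslant t}m(s)$.
2. $b(t)\leqslant^+bb(t)\leqslant^+b(t)+2\log(b(t)+2)$.
3. *If $h:\omega\to\omega$ is computable, nondecreasing and unbounded, then $b(t)\leqslant^+2\log(h(t)+2)$.*

*Proof.* Clearly $\tau(t)\geqslant\sum_{s\geqslant t}m(s)$. The reverse inequality holds within a constant factor because $m$ dominates the semimeasure $s\mapsto\Omega_{s+1}-\Omega_s$. This proves the first claim and the left inequality of the second.

Let $k=b(t)+1$, and let $q$ be the largest multiple of $2^{-k}$ strictly below $\Omega$. From $q$ one finds an $s$ with $\Omega_s>q$. Then $\tau(s)<2^{-k}<\tau(t)$, so $s>t$. Since $K(s)\leqslant^+k+2\log(k+2)$, the right inequality follows.

Finally, the least $s$ with $h(s)>h(t)$ exceeds $t$ and is computable from $h(t)$. Hence $b(t)\leqslant^+bb(t)\leqslant^+K(h(t))$. □

## 2 $m$-sophistication and an upper bound

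For $c\in\omega$, the $m$-sophistication [2] of $x$ is
$$k_c(x)=\min\{k:K_{t_k}(x)\leqslant K(x)+c\}.$$
The next lemma is a variant of [2, Lemma 8].

**Lemma 2.** *For all integers $k$: $m\{x:k_0(x)>k\}\leqslant^*2^{-k}$.*

*Proof.* Assume $k\geqslant0$. If $k_0(x)>k$, a shortest program for $x$ runs for at least $t_k$ steps. The sum of $2^{-l(p)}$ over the programs that halt in exactly $s$ steps is a lower semicomputable semimeasure in $s$. By Lemma 1, its tail from $t_k$ on is $\leqslant^*\tau(t_k)\leqslant2^{-k}$. □

Lemma 9 of [2] states that $\kappa(x)\leqslant^+k_c(x)+2\log k_c(x)$. The case $j=0$ of the next proposition removes the logarithm.

**Proposition 1.** *Fix $c$. For all $x$ and all natural $j\leqslant b(l(x))$:*
$$\kappa(x)\leqslant^+k_c(x)-j+2\log(j+2).$$

*Proof.* For arbitrary $x,j$ and $t\geqslant l(x)$, let $u_t=\min\{1,\,2^j(\Omega_t-\Omega_{l(x)})\}$, and let
$$Q(i|x,j)=\sum\{u_t-u_{t-1}:\ t>l(x),\ K_t(x)=i\}.$$
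This is a semimeasure in $i$, lower semicomputable uniformly in $x,j$. If $j\leqslant b(l(x))$, the minimum with $1$ has no effect.

Let $k=k_c(x)$, and let $s$ be least with $K_s(x)\leqslant K(x)+c$. Then $l(x)<s\leqslant t_k$, and therefore
$$\sum_{i=K(x)}^{K(x)+c}Q(i|x,j)=2^j\tau(s-1)>2^{j-k}.$$
By the coding theorem, one of these $c+1$ values satisfies $K(i|x,j)\leqslant^+k-j$. Adding descriptions of $j$ and of $i-K(x)$ proves the claim. □

**Proposition 2.** *Fix $c$. If $\kappa(x)\geqslant k$, then*
$$k_c(x)\geqslant^+k+b(k)-2\log(b(k)+2).$$
*Consequently $m\{x:\kappa(x)\geqslant k\}\leqslant^*2^{-k-b(k)}(b(k)+2)^2$.*

*Proof.* It suffices to consider large $k$. Since $\kappa(x)\leqslant^+2\log(l(x)+2)$, the assumption then implies $l(x)\geqslant k$. Apply Proposition 1 with $j=b(k)$. The second claim follows from the case $c=0$ and Lemma 2. □

## 3 A nearly matching lower bound

The lower bound holds even if only a very rough estimate of $K(x)$ has to be found. Fix a computable nondecreasing $F:\omega\to\omega$ with $F(n)\geqslant n$.

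**Definition 2.** *A string $x$ is $k$-hard if $K(i|x)\geqslant k$ for all $i$ with $K(x)\leqslant i\leqslant F(K(x))$.*

If $F$ is the identity, this means $\kappa(x)\geqslant k$.

**Proposition 3.** *There is a constant $e$ such that for every program $p$ with $\Phi(p)=N\geqslant e$ and every natural $k\leqslant N$:*
$$\sum\{2^{-K(x)}:\ x\text{ extends }p\text{ and is }k\text{-hard}\}\geqslant2^{-l(p)-k-e-2}.$$

The construction produces a finite sequence of sets of equal weight, in which later sets are smaller and have simpler elements. When the complexity of many elements of a recent set may have become easy to describe, a new set is chosen among these elements. Kraft's inequality for $K(\cdot|x)$ forces this process to stop.

*Proof.* The following is done for every halting program $p$. Let $N=\Phi(p)$, $M=2^N$ and $D=l(p)+2N$.

*Parameters.* Put $a_M=0$. For $j=M,M-1,\dots,-M+1$ put
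$$n_j=a_j+2,\qquad a_{j-1}=F(n_j+D),\qquad I_j=\{i\in\omega:a_j<i\leqslant a_{j-1}\}.$$
Both $a_j$ and $n_j$ are strictly decreasing in $j$, and the intervals $I_j$ are disjoint. Let $Y$ be the set of strings $py$ with $l(y)=n_{-M+1}$.

*Construction.* Sets $X_j\subseteq Y$ with $|X_j|=2^{n_j}$ are defined in increasing order of $j$. They will satisfy
$$\sum_{i>a_{j-1}}2^{-K(i|x)}\geqslant \frac jM\qquad\text{for all }x\in X_j. \tag{2}$$
For $-M<j\leqslant0$, let $X_j$ consist of the first $2^{n_j}$ elements of $Y$. For these sets (2) is trivial.

Call $X_j$ *$k$-exposed* if at least half of its elements $x$ have an $i\in I_j$ with $K(i|x)<k$. This property is enumerable. Suppose that the sets are defined up to index $J$, where $0\leqslant J<M$. Search for $k$ and $j$ such that
$$0\leqslant k\leqslant N,\qquad J-2^{N-k}<j\leqslant J,\qquad X_j\text{ is }k\text{-exposed}. \tag{3}$$
All indices $j$ in this range exceed $-M$, so $X_j$ is defined. If the search succeeds, it has found at least $2^{n_j-1}\geqslant2^{n_{J+1}}$ elements that witness the exposure. Let $X_{J+1}$ consist of $2^{n_{J+1}}$ of them.

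Each $x\in X_{J+1}$ satisfies (2) for the index $j$. It also has an $i$ with $a_J\leqslant a_j<i\leqslant a_{j-1}$ and $K(i|x)<k$, which is not counted in that sum. Hence
$$\sum_{i>a_J}2^{-K(i|x)}>\frac jM+2^{-k}=\frac{j+2^{N-k}}M\geqslant\frac{J+1}M .$$
So (2) holds for $J+1$. The left side is at most $1$, so also $J+1<M$. Therefore the construction reaches a final index $J<M$, for which no pair satisfies (3).

*Complexities.* Whenever a set $X_j$ is defined, add $2^{-l(p)-N-1-n_j}$ to the weight of each of its elements. At most $2M$ sets are defined for $p$, so their total weight is at most $2^{-l(p)}$. Summing over all halting $p$ gives a lower semicomputable semimeasure. By the coding theorem there is a constant $e\in\omega$, independent of $p$ and $j$, such that
$$K(x)\leqslant n_j+l(p)+N+e\qquad\text{for all }x\in X_j. \tag{4}$$
Now assume $N\geqslant e$. Then each $x\in X_j$ has $K(x)\leqslant n_j+D$, and thus $F(K(x))\leqslant a_{j-1}$.

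*Counting.* Let $J$ be the final index and let $k\leqslant N$. Consider any of the $2^{N-k}$ indices $j$ with $J-2^{N-k}<j\leqslant J$. The set $X_j$ is not $k$-exposed. By Kraft's inequality, at most $2^{a_j}=|X_j|/4$ strings have $K(x)\leqslant a_j$. Hence
$$G_j=\{x\in X_j:\ K(x)>a_j\text{ and }K(i|x)\geqslant k\text{ for all }i\in I_j\}$$
has at least $2^{n_j-2}$ elements.

For $x\in G_j$, all integers from $K(x)$ to $F(K(x))$ lie in $I_j$. So these strings are $k$-hard, and the sets $G_j$ are disjoint. By (4), the sum of $2^{-K(x)}$ over each $G_j$ is at least $2^{-l(p)-N-e-2}$. Adding the $2^{N-k}$ contributions proves the proposition. □

**Theorem 1.** *For all $k\in\omega$:*
$$2^{-k-b(k)}\;\leqslant^*\;m\{x:K(K(x)|x)\geqslant k\}\;\leqslant^*\;2^{-k-b(k)}(b(k)+2)^2 .$$
*For each fixed $F$ as above, the same bounds hold for the set of $k$-hard strings.*

*Proof.* Every $k$-hard string has $\kappa(x)\geqslant k$, and the upper bound is Proposition 2. It remains to prove the lower bound for $k$-hard strings.

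Let $k\geqslant e$. Different halting programs have no common extension. So Proposition 3 can be summed over all $p$ with $\Phi(p)\geqslant k$, and Lemma 1 gives
$$m\{x:x\text{ is }k\text{-hard}\}\geqslant^*2^{-k}\sum_{N\geqslant k}2^{-K(N)}=^*2^{-k-b(k)}.$$
The finitely many $k<e$ are covered because $e$-hard strings are $k$-hard. □

By Lemma 1, this probability equals $2^{-k-bb(k)+O(\log bb(k))}$. It is $o(2^{-k})$, but for every computable nondecreasing unbounded $h$, its ratio to $2^{-k-h(k)}$ tends to infinity.

## 4 Sumtests and Halting information

**Corollary 1.** *Let $g:\omega\to\mathbb Z$ be computable and nondecreasing. The following are equivalent:*

1. *$g(K(K(x)|x))$ is a sumtest within a constant;*
2. *$g(K(K(x)|x))\leqslant^+I(x:H)$;*
3. *$\sum_k2^{g(k)-k}<\infty$.*

*Proof.* The first two statements are equivalent by (1). The third implies the first, because $m\{x:\kappa(x)=k\}\leqslant^*2^{-k}$.

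Suppose that the series diverges. Let $\Delta_0=2^{g(0)}$ and $\Delta_k=2^{g(k)}-2^{g(k-1)}\geqslant0$ for $k\geqslant1$. Exchanging sums gives $\sum_k2^{g(k)-k}=2\sum_k\Delta_k2^{-k}$. So the computable function $S(N)=\sum_{k\leqslant N}\Delta_k2^{-k}$ is unbounded. By Theorem 1 and Lemma 1,
$$\begin{aligned}
\sum_xm(x)2^{g(\kappa(x))}&=\sum_k\Delta_k\,m\{x:\kappa(x)\geqslant k\}\\
&\geqslant^*\sum_k\Delta_k2^{-k}\sum_{N\geqslant k}m(N)=\sum_Nm(N)S(N).
\end{aligned}$$
The least $N$ with $S(N)\geqslant2^r$ has $m(N)\geqslant^*(r+2)^{-2}$. Hence the last series has unbounded terms. □

In particular $\kappa$ is not a sumtest within a constant. For large $\kappa(x)$, the term $2.4\log\kappa(x)$ in Gács's inequality can be replaced by $\log\kappa(x)+2\log\log\kappa(x)$, but not by $\log\kappa(x)+\log\log\kappa(x)$.

The extreme cases can also be located for each single $k$.

**Theorem 2.** *Fix $c$. For all $k\in\omega$:*
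$$\begin{aligned}
\min\{k_c(x):\kappa(x)\geqslant k\}&=k+b(k)+O(\log(b(k)+2)),\\
\min\{I(x:H):\kappa(x)\geqslant k\}&=k-K^H(k)+b(k)+O(\log(b(k)+2)).
\end{aligned}$$

The proof is given in the appendix.

## 5 Plain complexity of complexity

In Proposition 3, descriptions of all lengths $k$ draw on a single Kraft sum. Plain complexity has a separate supply of descriptions for each length, and this turns out to be enough to obtain a sumtest.

**Theorem 3.** *The series $\sum_xm(x)\,2^{C(K(x)|x)}$ converges. Equivalently, for all $x$:*
$$C(K(x)|x)\leqslant^+I(x:H).$$

The use of all supplies is controlled by one potential. For $u=(u_0,\dots,u_n)\in\mathbb R^{n+1}$ let
$$\Psi(u)=\log\left(2^{u_0}+\sqrt{2^{u_1}+\sqrt{\cdots+\sqrt{2^{u_n}}}}\right).$$
Let $u^{(k)}$ be obtained from $u$ by adding $1$ to each of the coordinates $k,\dots,n$, and let $u^{(n+1)}=u$. For $k\leqslant n$ put
$$w_k(u)=\Psi(u^{(k)})-\Psi(u^{(k+1)})>0 .$$

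**Lemma 3.** *For all $n$, all $u$ and all $k\leqslant n$:*
$$\Psi(0)\leqslant2,\qquad u_k\leqslant2^k\Psi(u),\qquad\sum_{j=0}^n2^jw_j(u)\leqslant4 .$$

This calculation is also left to the appendix.

*Proof of Theorem 3.* Enumerate the halting programs of $\Phi$. Call $(x,i)$ an *update* when a program of length $i$ for $x$ appears that is shorter than all earlier programs for $x$. The sum of $2^{-i}$ over all updates is at most $1$. Let $n(x)$ be the value $i$ in the first update for $x$. There are at most $n(x)+1$ updates for $x$, and the last one is $(x,K(x))$.

For each $x$, lists $L_0(x),\dots,L_{n(x)+1}(x)$ of candidates for $K(x)$ are enumerated, starting from empty lists. At any moment, let
$$u(x)=(|L_0(x)|,\dots,|L_{n(x)}(x)|).$$
The algorithm keeps a rational variable called the *clock*. It starts at $0$, is shared by all $x$, and is unrelated to computation time.

*Jobs.* The updates are handled one per stage. The stage for $(x,i)$ first cancels the previous job for $x$, if there is one, and opens a new *job* $(x,i)$. With $n=n(x)$, this job puts $i$ in $L_{n+1}(x)$ and gets *rank* $n+1$. For the current vector $u=u(x)$, it computes rationals $v_0,\dots,v_n$ with
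$$w_k(u)\leqslant v_k\leqslant2w_k(u).$$
Until it is cancelled, the job obeys the following rule. After having had rank $k+1$ for $v_k$ units of clock time, it puts $i$ in $L_k(x)$ and gets rank $k$. A job of rank $0$ does nothing.

The *load* is the sum of $2^{r-i}$ over all open jobs $(x,i)$ of rank $r\geqslant1$. After the new job is opened, the following step is repeated as long as the load exceeds $1$: advance the clock to the next moment at which some job changes rank, and perform all changes that are due. Each step decreases the sum of the finitely many ranks. So the stage ends, with load at most $1$.

*The clock never exceeds $16$.* The clock advances only while the load exceeds $1$. Its value is thus at most the integral of the load over clock time. By Lemma 3, a job $(x,i)$ contributes at most
$$\sum_{k=0}^{n(x)}2^{k+1-i}v_k\leqslant16\cdot2^{-i}$$
to this integral. The sum over all updates is at most $16$.

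*The lists are short.* During a job that was opened with vector $u$, the vector $u(x)$ runs through an initial part of $u^{(n+1)},u^{(n)},\dots,u^{(0)}$. The step to $u^{(k)}$ raises $\Psi(u(x))$ by $w_k(u)\leqslant v_k$, and it follows a waiting period of length $v_k$. For a fixed $x$, the waiting periods of all its jobs do not overlap. Hence $\Psi(u(x))\leqslant\Psi(0)+16\leqslant18$ at all times, and Lemma 3 gives
$$|L_k(x)|\leqslant18\cdot2^k .$$
This also holds for $k=n(x)+1$, since that list has at most $n(x)+1$ elements.

Given $x$, an element of $L_k(x)$ is described by its position in the enumeration, written with exactly $k+5$ bits. The length of this description determines $k$. So
$$i\in L_k(x)\quad\Longrightarrow\quad C(i|x)\leqslant^+k. \tag{5}$$

*Conclusion.* The job $(x,K(x))$ is never cancelled, and its rank reaches a final value $r(x)$. Since $K(x)\in L_{r(x)}(x)$, (5) gives $C(K(x)|x)\leqslant^+r(x)$.

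For any finite set of strings, there is a stage after which all their last jobs are open and have their final ranks. At the end of that stage the load is at most $1$. Hence $\sum\{2^{r(x)-K(x)}:r(x)\geqslant1\}\leqslant1$. The strings with $r(x)=0$ add at most $1$. Therefore
$$\sum_xm(x)2^{C(K(x)|x)}\leqslant^*\sum_x2^{r(x)-K(x)}\leqslant2 .$$
The second form of the theorem follows by (1). □

Proposition 3 shows that no computable nondecreasing rescaling improves this theorem.

**Corollary 2.** *For all $k\in\omega$:*
$$2^{-k-K(k)}\;\leqslant^*\;m\{x:C(K(x)|x)\geqslant k\}\;\leqslant^*\;2^{-k-K^H(k)}.$$
*For computable nondecreasing $g:\omega\to\mathbb Z$, one has $g(C(K(x)|x))\leqslant^+I(x:H)$ if and only if $g(k)\leqslant^+k$.*

*Proof.* Let $T(k)$ be the probability in the middle. The function $2^kT(k)$ is lower semicomputable relative to $H$, and its sum is finite by Theorem 3. This gives the upper bound.

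Let $p$ be a shortest program for $N\geqslant e$. By Proposition 3, the extensions $x$ of $p$ with $\kappa(x)\geqslant N$ have probability $\geqslant^*2^{-N-K(N)}$. Each such $x$ computes $N$, because $p$ is its only halting prefix. Suppose $C(K(x)|x)=N-d$ with $d\geqslant0$. Given $x$ and $d$, the length of a shortest plain program for $K(x)$ is known, so
$$N\leqslant\kappa(x)\leqslant^+N-d+2\log(d+2).$$
Thus $d\leqslant d_0$ for some constant $d_0\geqslant e$. The choice $N=k+d_0$ gives the lower bound.

If $g(k)\leqslant^+k$, Theorem 3 applies. Otherwise, for each $r$, let $k$ be least with $g(k)-k\geqslant r$. Then
$$\sum_xm(x)2^{g(C(K(x)|x))}\geqslant2^{g(k)}T(k)\geqslant^*2^r(r+2)^{-2}.$$
So the series diverges, and the inequality fails by (1). □

Two gaps remain. The bounds in Theorem 1 differ by the factor $(b(k)+2)^2$, and those in Corollary 2 differ by the factor $2^{I(k:H)}$. Determining either probability within a constant factor is left open.

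## Appendix: Proofs of Theorem 2 and Lemma 3

*Proof of Theorem 2.* Let $A_k=\{x:\kappa(x)\geqslant k\}$ and $\beta_k=b(k)+2$. The sets $A_k$ are uniformly $H$-decidable.

The lower bound for $k_c$ is Proposition 2. By Theorem 1 and Lemma 2, there is a constant $d$ such that $m(A_k)>m\{x:k_0(x)>k+b(k)+d\}$ for all $k$. So some $x\in A_k$ has $k_c(x)\leqslant k_0(x)\leqslant k+b(k)+d$. This proves the first equation.

For the second equation, consider
$$P(x)=\sum_{k:\,x\in A_k}2^{-K^H(k)}\;2^{k+b(k)}\beta_k^{-2}\;2^{-K(x)}.$$
This function is lower semicomputable relative to $H$, and its sum is finite by Theorem 1. Hence $P(x)\leqslant^*2^{-K^H(x)}$, and every $x\in A_k$ satisfies
$$I(x:H)\geqslant^+k-K^H(k)+b(k)-2\log\beta_k .$$

It remains to find an $x\in A_k$ with small $I(x:H)$. The function $j\mapsto2^{-j}(j+2)^2$ is nonincreasing within a constant factor, and $b$ is nondecreasing. So Theorem 1 gives, uniformly in $k$ and $\ell$,
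$$m(A_{k+\ell})\leqslant^*2^{-\ell}\beta_k^2\,m(A_k).$$
Choose a positive integer $\ell=2\log\beta_k+O(1)$ such that $B=A_k\setminus A_{k+\ell}$ has $m(B)\geqslant m(A_k)/2$. Then
$$\sum_{x\in B}2^{-K(x)}\geqslant^*2^{-k-b(k)}.$$
The function $r\mapsto\sum\{2^{-K^H(x)}:\kappa(x)=r\}$ is a semimeasure that is lower semicomputable relative to $H$. Using $K^H(k)\leqslant^+K^H(k+r)+2\log(r+2)$, one obtains
$$\sum_{x\in B}2^{-K(x)}2^{I(x:H)}=\sum_{x\in B}2^{-K^H(x)}\leqslant^*\sum_{r<\ell}2^{-K^H(k+r)}\leqslant^*\ell^3\,2^{-K^H(k)}.$$
By the last two displays, some $x\in B$ has $I(x:H)\leqslant^+k-K^H(k)+b(k)+3\log\ell$. □

*Proof of Lemma 3.* Let $z_{n+1}=0$ and $z_j=2^{u_j}+\sqrt{z_{j+1}}$, so that $\Psi(u)=\log z_0$. For $u=0$, downward induction gives $z_j\leqslant4$, which is the first claim. The second claim follows from $z_0\geqslant z_k^{2^{-k}}\geqslant2^{2^{-k}u_k}$.

For the third claim, let
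$$\theta_j=\frac{2^{u_j}}{z_j},\qquad\text{so that}\qquad1-\theta_j=\frac{\sqrt{z_{j+1}}}{z_j}.$$
The derivative of $\log z_j$ with respect to $u_j$ is $\theta_j$. For $j<n$, its derivative with respect to $\log z_{j+1}$ is $(1-\theta_j)/2$. By the chain rule,
$$\frac{\partial\Psi}{\partial u_k}=2^{-k}\lambda_k,\qquad\text{where}\quad\lambda_k=\theta_k\prod_{j<k}(1-\theta_j).$$
Since $\theta_n=1$, the sum $\sum_k\lambda_k$ telescopes to $1$.

Fix $k$, let $u'$ lie on the segment from $u^{(k+1)}$ to $u^{(k)}$, and mark the quantities at $u'$ with a prime. Then $u'_j=u_j$ for $j<k$, and $u_j\leqslant u'_j\leqslant u_j+1$ for $j\geqslant k$. Downward induction gives $z'_j\geqslant z_j$ for all $j$, and
$$z'_j\leqslant2z_j\quad(j\geqslant k),\qquad z'_j\leqslant2^{2^{j-k}}z_j\quad(j\leqslant k).$$
It follows that $\theta'_k\leqslant2\theta_k$, and that $1-\theta'_j\leqslant2^{2^{j-k}}(1-\theta_j)$ for $j<k$. Since $\sum_{j<k}2^{j-k}<1$, this gives $\lambda'_k\leqslant4\lambda_k$.

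Along the segment only the coordinate $k$ changes, and it changes by $1$. Integrating the derivative gives $2^kw_k(u)\leqslant4\lambda_k$, and summing over $k$ proves the claim. □
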